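\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage[ruled]{algorithm2e}
\newcommand{\DC}{\textnormal{\textsc{DoubleCoverage}}}
\newcommand{\AN}{\textnormal{\textsc{Anchor}}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial or Exponential: The Deterministic
\texorpdfstring{\(k\)}{k}-Taxi Problem on Every Metric Space}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{The Deterministic \(k\)-Taxi Problem on Every Metric Space}
\authorrunning{Claude}
\Copyright{Claude}
\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
We prove that on every metric space with at least two points, the
deterministic competitive ratio of the hard $k$-taxi problem is either
$\Theta(k^d)$ for an integer $d\ge0$, with constants depending on the
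space, or at least $2^k-1$ for every $k$. The polynomial case occurs
exactly when the finite subsets of the space embed into weighted trees
of uniformly bounded depth and distortion. On suitable such trees,
\DC{} attains the optimal exponent.

We also give a deterministic
$2^{O(\sqrt{\log k\log\Delta})}$-competitive algorithm for all metrics
of aspect ratio at most $\Delta$, where $\Delta\ge k$. For
$k\le\Delta\le2^{k^2}$, we determine the best ratio achievable on all
such metrics up to a constant factor in the exponent. When $\Delta$ is
polynomial in $k$, we determine it up to a factor of $O(\log k)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the $k$-taxi problem of Fiat, Rabani, and Ravid~\cite{FRR90},
passengers appear one by one in a metric space, and an online algorithm
sends one of its $k$ taxis to carry each of them to a destination. We
study the \emph{hard} version, in which a taxi pays only while it is
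empty. If every destination equals its pickup, this is the $k$-server
problem.

For deterministic $k$-server algorithms, the geometry of the space does
not affect the competitive ratio. The lower bound of $k$ holds on every
space with more than $k$ points~\cite{MMS90}, and Coester, Koutsoupias,
and Zbysi\'nski recently matched it~\cite{CKZ26}. For taxis, the geometry
matters a great deal. The ratio is $k$ on large uniform metrics, whereas
Coester and Koutsoupias~\cite{CK19} proved a lower bound of $2^k-1$ for
the class of hierarchically well-separated trees (HSTs). Coester, Huang,
and Poon~\cite{CHP26} recently obtained an upper bound of $81^{k-1}$ on
all metrics.

Trees of bounded depth lie between these extremes. Buchbinder, Coester,
and Naor~\cite{BCN23} showed that the worst-case ratio of \DC{} on
weighted trees of fixed depth $d$ is $\Theta(k^d)$.
Lalani~\cite{Lal26} reproved the upper bound with a potential that is
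invariant under the relocation of a passenger. These results leave open
which other spaces admit a polynomial ratio, and which rates of growth
are possible.

A related question concerns metrics of bounded aspect ratio $\Delta$.
On $n$ points, random tree embeddings lead to \emph{randomized} ratios
of $2^{O(\sqrt{\log k\log\Delta})}\log_\Delta n$~\cite{BCN23} and
$O(\log^3\Delta\log^2(nk\Delta))$~\cite{GKP24} against oblivious
adversaries. To our knowledge, the best deterministic bound in terms of
$k$ and $\Delta$ is $\min\{81^{k-1},k\Delta\}$, where the second term
comes from treating the metric as uniform.

\paragraph*{Our Contributions.}
Let $R_V(k)$ be the deterministic competitive ratio on a metric space
$V$ with at least two points. We define the \emph{nesting depth} $d$ of
$V$, which counts how many levels of arbitrarily numerous and
arbitrarily well-separated clusters $V$ contains.
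Theorem~\ref{thm:dichotomy} shows that
\[
R_V(k)=\Theta(k^d)\quad\text{if }d<\infty,
\qquad
R_V(k)\ge2^k-1\ \text{ for all }k\quad\text{if }d=\infty,
\]
where the hidden constants depend on $V$. Thus no space has ratio
$\Theta(k\log k)$, $\Theta(k^{3/2})$, or $2^{\Theta(\sqrt k)}$.
Moreover, if $R_V(k_0)<2^{k_0}-1$ for a single $k_0$, then
$R_V(k)=O(k^{k_0-1})$. In form, this resembles the Sauer--Shelah lemma
and Bhaskar's analogue of it for trees~\cite{Bha21}.

The theorem also shows that trees of bounded depth account for every
space with a polynomial ratio. On each finite subset of such a space,
we obtain the bound $O(k^d)$ by running \DC{} on a tree that does not
depend on $k$. The analysis uses the potential of~\cite{Lal26} with
coefficients adapted to each edge. A compactness argument, which is not
constructive, passes to infinite spaces.

Next, let $R(k,\Delta)$ be the supremum of $R_V(k)$ over spaces of
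aspect ratio at most $\Delta$. We give a deterministic algorithm that
works directly in the metric and needs only minimum-cost matchings.
Together with our lower bound, it yields Theorem~\ref{thm:aspect}. For
$2\le k\le\Delta\le2^{k^2}$,
\[
\log R(k,\Delta)
=\Theta\Bigl(\sqrt{\log\Delta\cdot\log(2k^2/\log\Delta)}\Bigr).
\]
For fixed $d\ge1$, $k>d$, and $k^{d(d-1)/2}\le\Delta\le k^{d(d+1)/2}$,
\[
\Omega\bigl(k^{(d+1)/2}\Delta^{1/d}\bigr)
\le R(k,\Delta)\le
O\bigl(k^{(d+1)/2}(\Delta\log k)^{1/d}\bigr).
\]
In particular, the bound $2^{O(\sqrt{\log k\log\Delta})}$
of~\cite{BCN23} needs neither randomization nor a factor depending on
$n$ when $\Delta\ge k$. Our lower bound extends the binary construction
of~\cite[Theorem~10]{CK19}, and we analyse it by averaging over offline
solutions as in~\cite{MMS90}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The Hard k-Taxi Problem}

Let $(V,\dist)$ be a metric space with at least two points. A
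\emph{configuration} is a multiset of $k$ points, and $M(X,Y)$ is the
minimum cost of a perfect matching between $X$ and $Y$. A
\emph{solution} serves a request $(r,s)$ by moving from its
configuration $X$ to some $X'\ni r$ at cost $M(X,X')$. It is then
relocated to $X'-r+s$ for free.

All online algorithms in this paper are deterministic and start in the
same configuration as the offline optimum. An algorithm is
$\mu$-competitive if $\ALG(\sigma)\le\mu\OPT(\sigma)+C$ for all finite
sequences $\sigma$, with $C$ independent of $\sigma$. The infimum of the
achievable $\mu$ is $R_V(k)$. Logarithms are to base two.

\subsection{Relocation and Lazy Algorithms}

By the triangle inequality, a point common to two configurations can be
matched to itself in a minimum matching. Relocating it in both therefore
preserves $M$. Suppose two solutions for the same requests start at
$X$ and $Y$, and reach $X'$ and $Y'$ after the same number of
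relocations, at costs $a$ and $b$. Then
\begin{equation}\label{eq:drift}
M(X',Y')\le M(X,Y)+a+b.
\end{equation}

An algorithm is \emph{lazy} if its only paid move is to send one taxi to
an unoccupied pickup. Any algorithm can be simulated lazily at no
greater cost: once it has reached the pickup, send the taxi matched to
that point in a minimum matching between the two configurations. This
move lowers $M$ by at least its length, and $M$ grows only through moves
of the simulated algorithm. The simulated algorithm may also move in a
larger space.

\subsection{Trees and DoubleCoverage}

A \emph{tree on} a finite set $F\subseteq V$ is a rooted tree $T$ with
vertex set $F$ in which an edge $xy$ has length $\dist(x,y)$. Its path
metric satisfies $\dist_T\ge\dist$, and its \emph{distortion} is the
least $\Lambda$ with $\dist_T\le\Lambda\dist$. The depth of a vertex is
the number of edges between it and the root $\rho$, and the depth of $T$
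is the largest depth of a vertex.

\DC{} treats edges as intervals. Until the pickup is occupied, each taxi
with no other taxi on its path to the pickup moves along that path at
unit speed. Among coincident taxis, at most one moves.

\subsection{Nests}

\begin{definition}[Nest]\label{def:nest}
Let $m\ge2$ and $\eps>0$. An $(m,0,\eps)$-\emph{nest} is a single point.
For $d\ge1$, an $(m,d,\eps)$-\emph{nest} is a union of $m$ disjoint
$(m,d-1,\eps)$-nests, called its \emph{parts}, such that
\begin{equation}\label{eq:nest}
|A|\diam(A)\le\eps\dist(A,B)
\qquad\text{for all distinct parts }A,B.
\end{equation}
The \emph{nesting depth} of $V$ is the supremum of the integers $d$ such
that $V$ contains an $(m,d,\eps)$-nest for every $m\ge2$ and every
$\eps>0$.
\end{definition}

A space has nesting depth zero exactly when it is finite. The
\emph{subnests} of a nest are the nest itself, its parts, their parts,
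and so on. Inequality~\eqref{eq:nest} passes to subsets of $A$ and $B$.
By merging levels and discarding parts, we see that every
$(2,d\lceil\log m\rceil,\eps)$-nest contains an $(m,d,\eps)$-nest.

\section{The \texorpdfstring{\(k\)}{k}-Taxi Problem on Nests}
\label{sec:lower}

A nest has $m^d$ points, but free relocations let the adversary use all
of them with only $d(m-1)$ taxis.

\begin{theorem}\label{thm:lower}
If $V$ contains an $(m,d,\eps)$-nest with $d\ge1$ and $d(m-1)\le k$,
then
\[
R_V(k)\ge\frac{m^d-1}{1+2\eps}.
\]
\end{theorem}

\begin{proof}
Fix a lazy online algorithm. The adversary maintains a multiset $W$ of
$k+1$ points that contains the online configuration and all offline
configurations considered below. The point of $W$ missing from a
configuration is its \emph{hole}. Moving a hole from $q$ to $q'\in W$
costs $\dist(q,q')$.

The adversary can replace $W$ by any other such multiset $W'$, using
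requests from the points of the multiset difference $W\setminus W'$ to
those of $W'\setminus W$. A solution whose hole lies in $W\cap W'$
serves these requests for free and keeps its hole.

\emph{The requests.}
Let $N$ be the nest. Order its points arbitrarily, and let $b(A)$ be the
first point of a subnest $A$. A \emph{sibling} of $x\in N$ is a maximal
subnest not containing $x$. The $d(m-1)$ siblings of $x$ partition
$N\setminus\{x\}$. Let $W(x)$ consist of one copy of $x$ and the points
$b(A)$ for all siblings $A$, one of the latter being repeated to reach
size $k+1$.

If a subnest $A$ contains $x$, then $b(A)\in W(x)$. Indeed, either
$b(A)=x$, or $b(A)$ lies in a sibling $A'\subseteq A$ and equals $b(A')$.

To begin, add some $x\in N$ to the initial configuration and replace the
resulting multiset by $W(x)$. In each round, the online hole is at $x$
and $W=W(x)$. The adversary requests $(x,x)$. The algorithm sends a taxi
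from some $y\ne x$, pays $\dist(x,y)$, and now has its hole at $y$. The
adversary then replaces $W(x)$ by $W(y)$, and the next round begins.

\emph{The offline solutions.}
We maintain $m^d-1$ solutions such that, at the start of a round,
exactly $|A|$ of them have their hole at $b(A)$ for each sibling $A$ of
$x$. Establishing this initially has constant cost. All these solutions
serve $(x,x)$ for free.

We have $y=b(B)$ for a sibling $B$ of $x$. Let $A\ni x$ be the subnest
such that $A$ and $B$ are parts of a common subnest. Outside $A\cup B$,
the points $x$ and $y$ have the same siblings, and the holes there stay
in place. Before $W(x)$ is replaced, move the $|A|-1$ holes in $A$, and
one of the holes at $y$, to $b(A)$. All holes now lie in
$W(x)\cap W(y)$. After the replacement, distribute the remaining $|B|-1$
holes at $y$ among the siblings of $y$ inside $B$. This restores the
invariant. By~\eqref{eq:nest}, the total cost is at most
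\[
\dist(x,y)+|A|\diam(A)+|B|\diam(B)\le(1+2\eps)\dist(x,y).
\]
Hence $(m^d-1)\OPT\le(1+2\eps)\ALG+O(1)$. Each round costs the algorithm
at least the minimum distance in $N$, so $\ALG$ is unbounded and the
claim follows.
\end{proof}

\section{The \texorpdfstring{\(k\)}{k}-Taxi Problem on a Fixed Metric Space}
\label{sec:fixed}

We first bound the ratio of \DC{} by the size of the largest $k$-ary
subtree. We then construct trees in which this size is $O(k^d)$, where
$d$ is the nesting depth.

\subsection{Coefficients and the Potential Function}

Let $T$ be a finite rooted weighted tree with requests at its vertices,
and let $X$ and $Y$ be the online and offline configurations. For $z$
inside an edge, let $T_z$ be the part of $T$ below $z$. As
in~\cite{Lal26}, put $D(z)=|X\cap T_z|-|Y\cap T_z|$.

\begin{lemma}[{\cite[Section~3]{Lal26}}]\label{lem:steps}
Suppose that $Y$ is fixed and contains the pickup $r$. The movement of
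\DC{} splits into finitely many steps with the following properties.
\begin{enumerate}[(i)]
\item The movers traverse disjoint open segments of a common length,
each inside one edge. Before the step, $D$ has a constant value $q_i$ on
the segment of mover $i$.
\item Let $z_i$ be a point of this segment. The sets $T_{z_i}$ of the
upward movers are disjoint and avoid $r$. There is at most one downward
mover $j$, and $T_{z_j}$ contains $r$ and all these sets.
\item Unless there is a downward mover $j$ with $q_j\le-1$, some upward
mover $i$ has $q_i\ge1$.
\end{enumerate}
\end{lemma}

For a vertex $v$, let $n_v$ be the largest number of vertices in a
subtree with top vertex $v$ in which every vertex has at most $k$
children.

\begin{lemma}\label{lem:dc}
On $T$, \DC{} satisfies $\ALG\le2n_\rho\OPT$.
\end{lemma}

\begin{proof}
Put $a_v=2n_v-1$ and $K=a_\rho-1$. Let $U$ be a set of at most $k$
proper descendants of $v$, none an ancestor of another. Joining their
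subtrees to $v$ by paths shows that $\sum_{u\in U}n_u\le n_v-1$, that is,
\begin{equation}\label{eq:antichain}
\sum_{u\in U}(1+a_u)\le a_v-1.
\end{equation}
In particular, $0<a_v<K$ for $v\ne\rho$. Let $v(z)$ be the lower
endpoint of the edge containing $z$, and define
\[
\Phi=\int_T\bigl(K\max\{D(z),0\}-a_{v(z)}D(z)\bigr)\,dz.
\]
The integrand is nonnegative and $K$-Lipschitz in $D(z)$. Thus
$\Phi\ge0$, and offline movement raises $\Phi$ by at most $K$ times its
cost. Initially $\Phi=0$, and relocation preserves $D$. It remains to
show that in each online step, $\Phi$ falls by at least the cost.

Per unit length, an upward mover $i$ on the edge above $u$ changes
$\Phi$ by $a_u-K\mathbf 1_{q_i\ge1}$. A downward mover $j$ on the edge
above $v$ changes it by $K\mathbf 1_{q_j\ge0}-a_v$. Let $U$ be the set of
lower endpoints of the edges of the upward movers. By
Lemma~\ref{lem:steps}(ii), these endpoints are distinct and none is an
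ancestor of another.

\emph{No downward mover.}
By Lemma~\ref{lem:steps}(iii), the cost plus the change of $\Phi$ is at
most $\sum_{u\in U}(1+a_u)-K$ per unit length. This is nonpositive
by~\eqref{eq:antichain} with $v=\rho$.

\emph{A downward mover $j$ above $v$.}
The subtree of $v$ contains $U$ and $r$, whereas the subtree of a vertex
in $U$ avoids $r$. Hence $U$ consists of proper descendants of $v$. If
$q_j\ge0$, then some upward mover has $q_i\ge1$, so the terms involving
$K$ have a nonpositive sum. The other terms sum to
$1-a_v+\sum_{u\in U}(1+a_u)\le0$.
\end{proof}

\subsection{Constructing the Tree}

The next proof uses the familiar fact that a space without long chains
of short steps is close to an ultrametric (see~\cite{DS97}). We then
contract heavy paths, chosen according to Strahler order.

\begin{lemma}\label{lem:shallow}
If $V$ contains no $(2,s,\eps)$-nest, then every finite nonempty
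$F\subseteq V$ has a tree of depth less than $2s$ whose distortion is
bounded in terms of $s$ and $\eps$.
\end{lemma}

\begin{proof}
Put $\alpha=\max\{1,2^s/\eps\}$. For $q\le s$, two disjoint
$(2,q-1,\eps)$-nests form a $(2,q,\eps)$-nest whenever their distance is
at least $\alpha$ times the larger diameter.

\emph{Chains.}
Call a finite set \emph{$t$-connected} if any two of its points are
joined within it by a chain with steps of length at most $t$. We claim
that, for $q\le s$, a $t$-connected set of diameter at least
$(8\alpha)^qt$ contains a $(2,q,\eps)$-nest.

This is clear for $q=0$. Otherwise put $\ell=(8\alpha)^{q-1}t$ and take
$x,y$ at distance at least $8\alpha\ell$. Follow a chain from $x$
towards $y$ until its distance from $x$ first reaches $\ell$. This gives
a $t$-connected set of diameter at least $\ell$ within distance $2\ell$
of $x$. Do the same from $y$. Both sets contain $(2,q-1,\eps)$-nests by
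induction. Their diameters are at most $4\ell$ and their distance is at
least $4\alpha\ell$, which proves the claim. Thus every $t$-connected
subset of $V$ has diameter less than $ct$, where $c=(8\alpha)^s$.

\emph{Clusters.}
Let $t_0>0$ be smaller than all nonzero distances in $F$, and put
$t_j=(\alpha c)^jt_0$. The \emph{clusters} of level $j$ are the maximal
$t_j$-connected subsets of $F$. We stop at the first level with one
cluster. The children of a cluster are the clusters of the preceding
level that it contains. Clusters of level zero have \emph{order} zero.
The order of any other cluster is the largest order of a child,
increased by one if at least two children attain it.

For $q\le s$, a cluster of order at least $2q$ contains a
$(2,q,\eps)$-nest. To see this for $q\ge1$, take a cluster inside it of
order at least $2q$ and of lowest possible level $j$. This cluster has
two children of order $2q-1$, each of which has a child of order at
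least $2q-2$. These two grandchildren have diameters less than
$ct_{j-2}=t_{j-1}/\alpha$, and their distance exceeds $t_{j-1}$. The
assertion follows by induction. Hence all orders are less than $2s$.

\emph{The tree.}
In every cluster of positive level, call one child of largest order
\emph{heavy}. The \emph{centre} of a cluster is the point reached by
following heavy children. For each child that is not heavy, attach its
centre to the centre of its parent cluster. This defines a tree on $F$.
Such a child has smaller order than its parent, so the depth is less
than $2s$.

If the lowest cluster containing two distinct points has level $j$,
their distance exceeds $t_{j-1}$. They are joined through its centre by
fewer than $4s$ edges, each shorter than $ct_j$. The distortion is
therefore at most $4s\alpha c^2$.
\end{proof}

This lemma already gives a polynomial ratio. To obtain the right
exponent, we modify the tree so that large branching produces nests.

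\begin{lemma}\label{lem:sparse}
If $V$ has finite nesting depth $d$, there is a constant $C$ such that
every finite nonempty $F\subseteq V$ has a tree of depth and distortion
at most $C$ with $n_\rho\le Ck^d$ for all $k$.
\end{lemma}

\begin{proof}
Choose $m$ and $\eps$ such that $V$ contains no $(m,d+1,\eps)$-nest.
Lemma~\ref{lem:shallow} applies with $s=(d+1)\lceil\log m\rceil$. It
gives a tree $T$ on $F$ of depth less than $H=2s$ and distortion at most
some $\Lambda$ independent of $F$. Let $w(u)$ be the length of the edge
above $u$, with $w(\rho)=\infty$, and put
$\beta=\max\{1,2H\Lambda m^d/\eps\}$.

Say that $u$ \emph{dominates} $v$ if $u$ is an ancestor of $v$ in $T$,
possibly $v$ itself, and all edges between them are shorter than
$w(u)/\beta$. This relation is transitive, and $\rho$ dominates every
vertex. Of two vertices dominating $v$, the higher dominates the lower.
Domination is therefore the ancestor relation of a tree $T'$ on $F$, of
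depth less than $H$. We show that $T'$ has the other two properties.

\emph{Distortion.}
Let $x\ne y$. Walk upward in $T$ from their lowest common ancestor until
reaching a vertex $u$ that dominates both. Each edge of this walk is at
most $\beta$ times as long as the longest edge below it on the paths
from $x$ and $y$. Hence all edges on the paths from $x$ and $y$ to $u$
have length at most $\beta^H\dist_T(x,y)$. The corresponding paths in
$T'$ are shortcuts of these paths, so
$\dist_{T'}(x,y)\le2H\beta^H\Lambda\dist(x,y)$.

\emph{Branching.}
Let $\Gamma(u)$ be the set dominated by $u$. If $u\ne u'$ have the same
depth in $T$, then every $T$-path from $\Gamma(u)$ to $\Gamma(u')$ uses
the edge above $u$. Thus
\begin{equation}\label{eq:separated}
m^d\diam\Gamma(u)\le\frac{2Hm^dw(u)}{\beta}
\le\frac{\eps w(u)}{\Lambda}
\le\eps\dist\bigl(\Gamma(u),\Gamma(u')\bigr).
\end{equation}
Let the \emph{rank} of $v$ be the largest $q$ such that $\Gamma(v)$
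contains an $(m,q,\eps)$-nest. Ranks are at most $d$ and do not increase
downward in $T'$.

A vertex of rank $q$ has fewer than $mH$ children of rank $q$ in $T'$.
Otherwise $m$ of them would have the same depth in $T$, and
by~\eqref{eq:separated} their nests would form an $(m,q+1,\eps)$-nest.
Put $b=mH+1$. By induction on the height $h$ in $T'$, a vertex $v$ of
rank $q$ has $n_v\le b^hk^q$. Indeed, leaves have $n_v=1$, and otherwise
\[
n_v\le1+(mH-1)b^{h-1}k^q+k\,b^{h-1}k^{q-1}\le b^hk^q.
\]
In particular, $n_\rho\le b^Hk^d$.
\end{proof}

\subsection{Finalizing the Analysis}

\begin{theorem}\label{thm:dichotomy}
Let $V$ be a metric space with at least two points and nesting depth $d$.
\begin{enumerate}[(a)]
\item If $d<\infty$, then $R_V(k)=\Theta(k^d)$, with constants depending
only on $V$.
\item If $d=\infty$, then $2^k-1\le R_V(k)\le81^{k-1}$ for every $k$.
\end{enumerate}
Case (a) holds if and only if the finite subsets of $V$ have trees of
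uniformly bounded depth and distortion. If $R_V(k_0)<2^{k_0}-1$ for some
$k_0$, then $d<k_0$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.}
If $d\ge k$, then $V$ contains a $(2,k,\eps)$-nest for every $\eps>0$,
so $R_V(k)\ge2^k-1$ by Theorem~\ref{thm:lower}. This proves the lower
bound in (b) and the last assertion. If $1\le d\le k$, the same theorem
gives $R_V(k)\ge(\lfloor k/d\rfloor+1)^d-1$. Applied to any two points,
it gives $R_V(k)\ge1$, which covers $d=0$.

\emph{Upper bounds.}
The upper bound in (b) is~\cite[Corollary~1.2]{CHP26}. For (a), fix $k$
and an initial configuration with labelled taxis. On a finite set $F$
containing this configuration, simulate \DC{} lazily on the tree from
Lemma~\ref{lem:sparse}. By Lemma~\ref{lem:dc}, the costs in the original
metric satisfy
\begin{equation}\label{eq:strict}
\ALG(\sigma)\le2C^2k^d\,\OPT(\sigma)
\end{equation}
for all sequences $\sigma$ in $F$. The optimum is the same in $F$ and in
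$V$, since it can be taken lazy.

Now regard a strategy on $V$ as a map assigning to each nonempty finite
sequence the label of the taxi that serves its last request. The
strategies form a product of finite sets, which is compact. For each
$\sigma$, condition~\eqref{eq:strict} depends on finitely many
coordinates and so defines a closed set. Any finitely many of these
conditions can be met together, because they involve finitely many
points. Hence one strategy meets all of them.

\emph{Trees.}
In case (a), the trees exist by Lemma~\ref{lem:sparse}. Conversely, a
tree of depth at most $H$ has $n_\rho\le(H+1)k^H$. If the distortion is
also bounded, the preceding argument gives $R_V(k)=O(k^H)$, which
excludes (b).
\end{proof}

Every case occurs on the real line. The integers and the set
$\{1/n:n\ge1\}$ have infinite nesting depth, by the claim on chains in
the proof of Lemma~\ref{lem:shallow}. For $d\ge1$, the sums of at most
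$d$ distinct powers of three have ratio $\Theta(k^d)$. For the upper
bound, deleting the smallest summand defines a tree of depth $d$ and
distortion at most four. For the lower bound, we obtain nests by drawing
each summand from $m$ powers that are much larger than those allowed for
the preceding summand.

\section{The \texorpdfstring{\(k\)}{k}-Taxi Problem on Metrics of Bounded Aspect Ratio}
\label{sec:aspect}

Throughout this section, $k\ge2$, all nonzero distances lie in
$[1,\Delta]$, and hidden constants are absolute. We replace the levels
of a tree by a hierarchy of time intervals. At each level, the algorithm
keeps a reference configuration until the optimal cost from it reaches a
threshold.

\subsection{Assignments}

Let $f(X,\sigma)$ be the optimal cost of serving $\sigma$ from $X$. A
\emph{source} for a request is an element of $X$ or the destination of
an earlier request. An \emph{assignment} matches requests to distinct
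sources and pays the distance from each source to the corresponding
pickup. Lazy solutions give assignments, and assignments give solutions
of no greater cost. Thus $f(X,\sigma)$ is the minimum cost of assigning
all requests.

Let $f_j(\sigma)$ be the minimum of $f(X,\sigma)$ over multisets $X$ of
$j$ points. Equivalently, only destinations are sources and up to $j$
requests may be left unassigned. We have $f_0(\sigma)=\infty$ unless
$\sigma$ is empty. Splitting a solution shows that
\begin{equation}\label{eq:super}
f_j(\sigma\sigma')\ge f_j(\sigma)+f_j(\sigma').
\end{equation}
Moreover, $f_j(\sigma)$ is nonincreasing and convex in $j$. Convexity
holds because the minimum cost of a bipartite matching is convex in its
size, as follows from the successive shortest path
algorithm~\cite{AMO93}.

For a price $p>0$, let $h_p(X,\sigma)$ be the minimum cost of an
assignment when each request also has a private \emph{dummy} source at
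cost $p$. Writing $h_p(\sigma)=h_p(\emptyset,\sigma)$, we have
\begin{equation}\label{eq:price}
h_p(\sigma)=\min_{j\ge0}\bigl(f_j(\sigma)+jp\bigr),
\qquad
\min\{p,f(X,\sigma)\}\le h_p(X,\sigma)\le f(X,\sigma).
\end{equation}
The next lemma is a form of Shapley's complementarity theorem for
assignments~\cite{Sha62}.

\begin{lemma}\label{lem:exchange}
If $\sigma'$ is a prefix of $\sigma$, then
$h_p(\sigma)-h_p(\sigma')\ge h_p(X,\sigma)-h_p(X,\sigma')$.
\end{lemma}

\begin{proof}
Let $\pi$ attain $h_p(\sigma)$ and let $\pi'$ attain $h_p(X,\sigma')$.
In their symmetric difference, each request outside $\sigma'$ starts an
alternating path. This path enters every source on it by an edge of
$\pi$, so it avoids the sources in $X$. Exchange $\pi$ and $\pi'$ along
all these paths. We obtain an assignment of $\sigma'$ that avoids $X$
and an assignment of $\sigma$ that may use $X$, with the same total cost.
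\end{proof}

At the top level, we need a nearly optimal starting configuration that
changes little as requests arrive.

\begin{lemma}\label{lem:stable}
Fix $\eta>0$. As long as the sequence $\sigma$ seen so far satisfies
$f_k(\sigma)\le\eta$, one can maintain online a configuration
$Z(\sigma)$ with $f(Z(\sigma),\sigma)\le2\eta$ whose total movement is
$O(k\Delta\log2k)$.
\end{lemma}

The proof appears in Appendix~\ref{app:stable}.

\subsection{Phases}

A \emph{block} is a run of consecutive requests, together with a
configuration called its \emph{anchor}.

\begin{definition}[Phase]\label{def:phase}
Consecutive nonempty blocks $B_1,\ldots,B_n$ with anchors
$S_1,\ldots,S_n$ form a \emph{$\delta$-phase} if
\begin{enumerate}[(i)]
\item $f(S_\ell,B_\ell)\ge\delta$ for every $\ell<n$, and
\item every $S_\ell$ is the final configuration of a solution for
$B_1\cdots B_{\ell-1}$ of cost at most $\delta/4$, from some initial
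configuration.
\end{enumerate}
\end{definition}

The following estimate is the main step of the analysis. It uses no
property of the metric.

\begin{lemma}\label{lem:phase}
A $\delta$-phase $P=B_1\cdots B_n$ has $n\le2k+1$. For $0\le g\le k$, it
satisfies
\begin{equation}\label{eq:phase}
\sum_{\ell=1}^n\min\{f_g(B_\ell),\delta\}
\le8\sum_{j=g}^k\min\{f_j(P),\delta\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $P_\ell=B_1\cdots B_\ell$ and $h=h_\delta$. Fix $\ell<n$, and let
$X$ be the initial configuration provided by (ii) for $S_\ell$. Then
$f(X,P_{\ell-1})\le\delta/4$.

Consider any solution for $P_\ell$ from $X$, and let $c$ be its cost on
$P_{\ell-1}$. By~\eqref{eq:drift}, it begins $B_\ell$ within distance
$c+\delta/4$ of $S_\ell$. By (i), it therefore pays at least
$3\delta/4-c$ on $B_\ell$. Hence $f(X,P_\ell)\ge3\delta/4$, and
Lemma~\ref{lem:exchange} together with~\eqref{eq:price} gives
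\begin{equation}\label{eq:progress}
h(P_\ell)-h(P_{\ell-1})\ge h(X,P_\ell)-h(X,P_{\ell-1})\ge\delta/2.
\end{equation}
Condition (ii) for $S_n$ gives $f_k(P_{n-1})\le\delta/4$. Thus
$h(P_{n-1})\le(k+1/4)\delta$, so $n\le2k+1$.

If $f_g(P)\le\delta$, then~\eqref{eq:phase} follows
from~\eqref{eq:super}. Suppose that $f_g(P)>\delta$, and let $w\ge0$ be
least with $f_{g+w}(P_{n-1})\le\delta$. Then $g+w\le k$, and the right
side of~\eqref{eq:phase} is at least $8\max\{1,w\}\delta$.

Let $a\in\{0,\ldots,n-1\}$ be largest with $f_g(P_a)\le(w+1)\delta$.
By~\eqref{eq:super}, the first $a$ blocks contribute at most
$(w+1)\delta$ to the left side. We claim that $n-a\le2w+4$. This is
clear if $a=n-1$. Otherwise,
\[
f_g(P_{a+1})>(w+1)\delta
\qquad\text{and}\qquad
f_{g+w}(P_{a+1})\le\delta.
\]
Thus $w\ge1$, and convexity gives $f_j(P_{a+1})\ge(g-j)\delta$ for all
$j\le g$. By~\eqref{eq:price}, we have $h(P_{a+1})\ge g\delta$, while
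$h(P_{n-1})\le(g+w+1)\delta$. Now~\eqref{eq:progress} gives
$n-a-2\le2(w+1)$, as claimed.

The left side of~\eqref{eq:phase} is therefore at most
$(3w+5)\delta\le8\max\{1,w\}\delta$.
\end{proof}

\subsection{The Anchor Algorithm}

Fix an integer $d\ge1$ and thresholds $\delta_0,\ldots,\delta_d$ with
\begin{equation}\label{eq:thresholds}
\delta_0=1,\qquad\delta_{i+1}\ge2\delta_i,\qquad
\delta_d\ge\Delta\log2k.
\end{equation}
For each level $i=0,\ldots,d-1$, \AN{} keeps a current block $B^i$. Its
anchor $S^i$ is the online configuration at the moment the block was
opened. The algorithm also keeps a current \emph{top phase} $P$, to
which it applies Lemma~\ref{lem:stable} with $\eta=\delta_{d-1}/8$.
Initially all blocks and $P$ are empty.

To \emph{join} a solution means to move to the configuration in which
that solution makes the current pickup, and then to serve the request.
Algorithm~\ref{alg:anchor} gives the rule. It can be implemented with
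polynomially many minimum-cost matching computations on the requests
seen so far.

\begin{algorithm}[H]
\DontPrintSemicolon
\ForEach{request}{
  append the request to $B^0,\ldots,B^{d-1}$ and to $P$\;
  \eIf{$f(S^i,B^i)<\delta_i$ for all $i$}{
    serve it with a taxi already at the pickup\;
  }{
    let $i$ be the largest level with $f(S^i,B^i)\ge\delta_i$\;
    \uIf{$i<d-1$}{
      join an optimal solution for $B^{i+1}$ from $S^{i+1}$\;
    }\uElseIf{$f_k(P)\le\eta$}{
      join an optimal solution for $P$ from $Z(P)$\;
    }\Else{
      serve it with any one taxi and start a new, empty top phase\;
    }
    close the blocks of levels $0,\ldots,i$ and open new, empty ones\;
  }
}
\caption{\AN{} on a metric of bounded aspect ratio}
\label{alg:anchor}
\end{algorithm}

In the first branch, $f(S^0,B^0)<1$ forces $f(S^0,B^0)=0$. The algorithm
has made no paid move since it occupied $S^0$, so it does have a taxi at
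the pickup. Closing a block closes all blocks below it, so each block of
level $i+1$ is a concatenation of blocks of level $i$.

\begin{lemma}\label{lem:structure}
The following statements hold.
\begin{enumerate}[(a)]
\item Between requests, for each $i$, the online configuration is the
final configuration of a solution for $B^i$ from $S^i$ of cost at most
$2\delta_i$.
\item For $i<d-1$, the level-$i$ blocks inside a block of level $i+1$
split into at most $8\delta_{i+1}/\delta_i$ many $\delta_i$-phases.
\item The blocks of level $d-1$ in a top phase form a
$\delta_{d-1}$-phase. There are at most $8\OPT/\delta_{d-1}+1$ top
phases.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be a level-$i$ block inside a block $\Sigma$ of level $i+1$.
Let $F(B)$ be the optimal cost, from the anchor of $\Sigma$, of the
requests of $\Sigma$ that precede $B$. By the rule,
$F(B)<\delta_{i+1}$, and the anchor of $B$ is the final configuration of
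a solution attaining $F(B)$. Concatenating these solutions over the
levels proves (a), since $\delta_1+\cdots+\delta_i\le2\delta_i$.

For (b), group the blocks in $\Sigma$ by the value of
$\lfloor4F(B)/\delta_i\rfloor$, which is nondecreasing. There are at
most $4\delta_{i+1}/\delta_i+1$ groups. Every block other than the last
in $\Sigma$ was closed on reaching its own threshold, which gives
condition (i). In a group $B_1,\ldots,B_n$, the solution attaining
$F(B_\ell)$ pays at least $F(B_1)$ before $B_1$. It therefore pays less
than $\delta_i/4$ on $B_1\cdots B_{\ell-1}$, which gives (ii).

For (c), condition (i) holds by the closing rule, and (ii) holds because
$2\eta=\delta_{d-1}/4$. Every completed top phase has $f_k(P)>\eta$, so
the count follows from~\eqref{eq:super}.
\end{proof}

\subsection{Finalizing the Analysis}

\begin{theorem}\label{thm:anchor}
For thresholds satisfying~\eqref{eq:thresholds}, the competitive ratio
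of \AN{} is
\[
O\left(\sum_{i=0}^{d-1}\frac{\delta_{i+1}}{\delta_i}\,
64^{d-i}\binom{k+d-i}{d-i}\right).
\]
\end{theorem}

\begin{proof}
Write $\delta=\delta_{d-1}$.

\emph{Counting blocks.}
For $0\le g\le k$ and $i<d$, let $U_i(g)$ be the sum of
$\min\{f_g(B),\delta_i\}$ over all nonempty level-$i$ blocks $B$. Put
$U_d(g)=\OPT+\delta$.

For $i<d-1$, the phases $P$ inside a block $\Sigma$ of level $i+1$
satisfy
\[
\sum_P\min\{f_j(P),\delta_i\}\le\min\{f_j(\Sigma),8\delta_{i+1}\}
\]
by~\eqref{eq:super} and Lemma~\ref{lem:structure}(b). The sum over all
phases of level $i$ is thus at most $8U_{i+1}(j)$. By
Lemma~\ref{lem:structure}(c), this also holds for $i=d-1$. Now
Lemma~\ref{lem:phase} gives $U_i(g)\le64\sum_{j=g}^kU_{i+1}(j)$, and
downward induction on $i$ yields
\begin{equation}\label{eq:count}
U_i(g)\le64^{d-i}\binom{k-g+d-i}{d-i}(\OPT+\delta).
\end{equation}
Since $f_0(B)=\infty$, the number of nonempty level-$i$ blocks is
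exactly $U_i(0)/\delta_i$.

\emph{Moves with $i<d-1$.}
The online configuration and its target are both reached from $S^{i+1}$,
at costs at most $2\delta_{i+1}$ and $\delta_{i+1}$, respectively. Here
we use Lemma~\ref{lem:structure}(a) and the maximality of $i$.
By~\eqref{eq:drift}, the move costs at most $3\delta_{i+1}$. It closes a
level-$i$ block, so these moves cost at most
$3(\delta_{i+1}/\delta_i)U_i(0)$ in total.

\emph{Moves with $i=d-1$.}
Consider a top phase $B_1\cdots B_n$. Let $Z_1$ be the anchor of $B_1$,
and put $Z_{\ell+1}=Z(B_1\cdots B_\ell)$ whenever the algorithm joins a
solution on closing $B_\ell$. Just before that move, the online
configuration is reachable from $Z_\ell$ at cost at most
$\delta/4+2\delta$. The target is reachable from $Z_{\ell+1}$ at cost at
most $\delta/4$. By~\eqref{eq:drift}, the move costs at most
$M(Z_\ell,Z_{\ell+1})+3\delta$.

We have $M(Z_1,Z_2)\le k\Delta$, and Lemma~\ref{lem:stable} bounds the
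sum of the later distances. The move ending the phase costs at most
$\Delta$, and $n\le2k+1$. Thus these moves cost
$O(k\Delta\log2k+k\delta)=O(k\delta_d)$ per top phase. By
Lemma~\ref{lem:structure}(c), their total cost is
$O(k\delta_d/\delta)\cdot(\OPT+\delta)$. Adding the bounds for all
levels and using~\eqref{eq:count} proves the theorem.
\end{proof}

\begin{theorem}\label{thm:aspect}
Let $k\ge2$.
\begin{enumerate}[(a)]
\item Let $1\le d<k$ be an integer, let
$k^{d(d-1)/2}\le\Delta\le k^{d(d+1)/2}$, and put
$Q=k^{(d+1)/2}\Delta^{1/d}$. Then
\[
\frac{Q}{6(d+1)^{d+1}}\le R(k,\Delta)\le
O\bigl(128^d(\log2k)^{1/d}\,Q\bigr).
\]
\item If $k\le\Delta\le2^{k^2}$, then
$\log R(k,\Delta)
=\Theta\bigl(\sqrt{\log\Delta\cdot\log(2k^2/\log\Delta)}\bigr)$.
\end{enumerate}
\AN{} attains the upper bounds, and the lower bounds hold on
ultrametrics.
\end{theorem}

\begin{proof}
For integers $m\ge2$, $s\ge1$ and a real $1\le\eps\le m$, put $D_1=1$
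and $D_{i+1}=m^iD_i/\eps\ge D_i$. Place two words in
$\{1,\ldots,m\}^s$ at distance $D_i$ if their longest common prefix has
length $s-i$. This ultrametric is an $(m,s,\eps)$-nest of aspect ratio
$D_s$. Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:ultra}
R(k,\Delta)\ge\frac{m^s}{6\eps}
\qquad\text{if }s(m-1)\le k\text{ and }
\frac{m^{s(s-1)/2}}{\eps^{s-1}}\le\Delta.
\end{equation}
Applied to a uniform metric on $k+1$ points, it also gives
$R(k,\Delta)\ge k\ge2$.

\emph{Part (a).}
Put $\mu=2Q(\log2k)^{1/d}$ and $\delta_{i+1}/\delta_i=\mu/k^{d-i}$.
Since $Q\ge k^d$ and $\delta_d=2^d\Delta\log2k$,
conditions~\eqref{eq:thresholds} hold. The upper bound follows from
Theorem~\ref{thm:anchor} and $\binom{k+j}{j}\le(2k)^j$.

For the lower bound, take $s=d+1$, $m=\lfloor k/s\rfloor+1$, and
$\eps=\max\{1,m^{s/2}/\Delta^{1/d}\}$. We have $2\le m\le k$, and hence
$\eps\le m$. By~\eqref{eq:ultra},
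\[
6R(k,\Delta)\ge\min\{m^s,m^{s/2}\Delta^{1/d}\}\ge Q/s^s,
\]
where the last step uses $m>k/s$ and $Q\le k^s$.

\emph{Part (b).}
Put $L=\log\Delta$, $\lambda=\log(2k^2/L)$, and $x=\sqrt{L/\lambda}$.
We must show that $\log R(k,\Delta)=\Theta(x\lambda)$. The assumptions
give $1\le\lambda\le3L$ and $1/2<x\le k$. Also
$k/x=\sqrt{\lambda2^{\lambda-1}}$, so
\[
2^{(\lambda-1)/2}\le k/x\le2^\lambda.
\]

For the upper bound, take $d=\lceil x\rceil\le2x$ and
$\delta_{i+1}/\delta_i=2\Delta^{2/d}=2^{O(x\lambda)}$.
Conditions~\eqref{eq:thresholds} hold because $\log2k\le\Delta$. Since
$\binom{k+d}{d}\le(e(1+k/d))^d=2^{O(x\lambda)}$,
Theorem~\ref{thm:anchor} gives the claim.

For the lower bound, take $s=\lceil x/2\rceil\le\min\{2x,k\}$,
$m=\lfloor k/s\rfloor+1$, and $\eps=1$. Then $s(s-1)/2\le x^2/4$ and
$m\le4k/x\le2^{3\lambda}$, so~\eqref{eq:ultra} applies. As
$m\ge\max\{2,k/(2x)\}$, we have $s\log m=\Omega(x\lambda)$. The claim
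follows from $R(k,\Delta)\ge\max\{2,m^s/6\}$.
\end{proof}

Part (a) also identifies the leading constant over a wide range. If
$k\to\infty$, $\log\Delta/\log k\to\infty$, and $\log\Delta=k^{o(1)}$,
then $d\to\infty$ and $d=k^{o(1)}$, so
\[
\log R(k,\Delta)=(1+o(1))\sqrt{2\log k\log\Delta}.
\]
For $\Delta\ge2^{k^2}$, part (b) and the bound $81^{k-1}$
of~\cite{CHP26} give $R(k,\Delta)=2^{\Theta(k)}$.

\begin{thebibliography}{99}
\bibitem{AMO93} R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin.
\emph{Network Flows: Theory, Algorithms, and Applications}.
Prentice Hall, 1993.
\bibitem{Bha21} S.~Bhaskar. Thicket density.
\emph{Journal of Symbolic Logic}, 86, 2021.
\bibitem{BCN23} N.~Buchbinder, C.~Coester, and J.~Naor. Online $k$-taxi
via Double Coverage and time-reverse primal-dual.
\emph{Mathematical Programming}, 197, 2023. arXiv:2012.02226.
\bibitem{CHP26} C.~Coester, Y.~Huang, and T.-Y. Poon. The online
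$k$-taxi problem is competitive on all metrics. arXiv:2611.06684, 2026.
\bibitem{CK19} C.~Coester and E.~Koutsoupias. The online $k$-taxi
problem. In \emph{STOC}, 2019. arXiv:1807.06645.
\bibitem{CKZ26} C.~Coester, E.~Koutsoupias, and M.~Zbysi\'nski. The
$k$-server conjecture is true. arXiv:2609.15979, 2026.
\bibitem{DS97} G.~David and S.~Semmes. \emph{Fractured Fractals and
Broken Dreams}. Oxford University Press, 1997.
\bibitem{FRR90} A.~Fiat, Y.~Rabani, and Y.~Ravid. Competitive $k$-server
algorithms. In \emph{FOCS}, 1990.
\bibitem{GKP24} A.~Gupta, A.~Kumar, and D.~Panigrahi. Poly-logarithmic
competitiveness for the $k$-taxi problem. In \emph{SODA}, 2024.
\bibitem{KP93} B.~Kalyanasundaram and K.~Pruhs. Online weighted
matching. \emph{Journal of Algorithms}, 14, 1993.
\bibitem{KMV94} S.~Khuller, S.~G. Mitchell, and V.~V. Vazirani. On-line
algorithms for weighted bipartite matching and stable marriages.
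\emph{Theoretical Computer Science}, 127, 1994.
\bibitem{Lal26} A.~K. Lalani. A potential function analysis of Double
Coverage for the $k$-taxi problem on trees. arXiv:2610.06975, 2026.
\bibitem{MMS90} M.~S. Manasse, L.~A. McGeoch, and D.~D. Sleator.
Competitive algorithms for server problems.
\emph{Journal of Algorithms}, 11, 1990.
\bibitem{Sha62} L.~S. Shapley. Complements and substitutes in the
optimal assignment problem.
\emph{Naval Research Logistics Quarterly}, 9, 1962.
\end{thebibliography}

\appendix
\section{Maintaining a Starting Configuration}
\label{app:stable}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\pi_p$ be an assignment attaining $h_p(\sigma)$. To make it unique,
number the pairs of a request and an earlier destination in order of
appearance, and add $\xi^t$ to the cost of the $t$-th pair, for an
infinitesimal $\xi>0$. Let $E_p$ be the set of requests that $\pi_p$
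assigns to dummies, and let $c_p$ be the cost of its other edges.
By~\eqref{eq:price},
\begin{equation}\label{eq:budget}
c_p+p(|E_p|-k)\le\eta.
\end{equation}

\emph{Adding a request.}
The set $E_p$ can only grow, by the usual augmenting path
argument~\cite{KP93,KMV94}. Indeed, uniqueness forces the symmetric
difference of the old and new assignments to be a single path starting
at the new request. Every source used before is therefore still used.

\emph{Doubling the price.}
Consider a component of the symmetric difference of $\pi_p$ and
$\pi_{2p}$. It is either a cycle or a path between two sources, one used
by each assignment. A dummy can only be an end of such a path. If both
assignments used equally many dummies in the component, one of them
could be improved by switching to the other. The same would hold if only
$\pi_{2p}$ used a dummy, since the saving from that dummy cannot be both
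at least $2p$ and at most $p$.

Thus each component contains exactly one dummy, and $\pi_p$ uses it. In
particular, $E_{2p}\subseteq E_p$. By the optimality of $\pi_{2p}$,
switching $\pi_p$ on one component raises its non-dummy cost by at most
$2p$. Hence, if $E_{2p}\subseteq E\subseteq E_p$ and $|E|=k$, the
requests outside $E$ can be assigned to destinations at cost at most
\begin{equation}\label{eq:between}
c_p+2p(|E_p|-k)\le2\eta,
\end{equation}
where we used~\eqref{eq:budget}.

\emph{The configuration.}
Put $p_j=2^j\eta/k$, and let $j\ge0$ be least with $|E_{p_j}|\le k$.
This index never decreases as requests arrive. By~\eqref{eq:budget},
$|E_p|\le k$ whenever $p>\eta$, so $j\le\log k+1$.

If $j=0$, take $E=E_{p_0}$. The other requests then cost
$c_{p_0}\le2\eta$ by~\eqref{eq:budget}. If $j\ge1$, keep a set $E$ of
size $k$ with $E_{p_j}\subseteq E\subseteq E_{p_{j-1}}$, to
which~\eqref{eq:between} applies. Let $Z(\sigma)$ consist of the pickups
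of the requests in $E$, padded with copies of a fixed point. In both
cases, $f(Z(\sigma),\sigma)\le2\eta$.

Choose $E$ afresh whenever $j$ changes, which moves $Z$ by at most
$k\Delta$. While $j$ is unchanged, insert each new element of $E_{p_j}$
into $E$, removing an element outside $E_{p_j}$ if the size would exceed
$k$. There are at most $k$ such insertions for each $j$, and each moves
$Z$ by at most $\Delta$. The total movement is at most
$2k\Delta(\log k+2)$.
\end{proof}

\end{document}
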